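# The large-depth limit of the truncated posterior in sparse graph alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sparse correlated Erdős–Rényi graphs can be aligned by a message-passing algorithm that truncates the posterior law of the hidden permutation to neighborhoods of depth $d$. We ask whether this truncation becomes harmless at large depth when the algorithm succeeds. For a fixed average degree $\lambda$ and a correlation $s<1$ that is detectable on trees, and for depths up to a small multiple of $\ln n$, we determine the limit of the truncated posterior. Partial recovery sets in at $d=\ln\ln n/\ln(\lambda s)+O(1)$. From this depth on, a positive fraction of the vertices are matched wrongly with a confidence tending to one, and the overlap is strictly suboptimal. Under a further explicit condition, automatic for $\lambda\ge13$, we show that the same messages can be processed differently to give the true posterior marginals, with vanishing average error, in $n^{2+o(1)}$ operations.

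## 1. Introduction

In planted graph alignment one observes two correlated graphs on $n$ vertices, one of them relabelled by an unknown permutation $\pi_\star$, and tries to infer $\pi_\star$. We consider the correlated Erdős–Rényi ensemble [1] with constant average degree $\lambda$ and correlation $s$. A positive fraction of $\pi_\star$ can be recovered if and only if $\lambda s>1$ [2, 3]. The best fraction lies between the sizes of the 2-core and of the giant component of the intersection graph [2, 4], and the vertices between these two sets are left open in [4, 5]. The estimators in these works are not efficient.

Efficient methods compare local neighborhoods [6]. Ganassali, Massoulié and Lelarge [7] and Piccioli, Semerjian, Sicuro and Zdeborová [8] did so through a likelihood ratio of trees, computed by message passing. It is proved in [7] that a test requiring three large messages recovers part of $\pi_\star$ whenever correlation is detectable on trees. We call this region the *easy phase*. It is contained in $\{s>\sqrt\alpha\}$, where $\alpha\approx0.338$ is Otter's constant, and it contains any such $s$ for large $\lambda$ [9]. Other algorithms, and extensions to growing degrees, appear in [10–12].

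The derivation in [8] gives the scores a stronger meaning. Once normalized they form a *truncated posterior*, which stands in for the true marginals of $\pi_\star$, and each vertex is matched to its best score. That paper notes that the truncation must lose information in the hard phase. Its simulations also show an overconfidence at large depth, and it conjectures that the best depth is of order $\ln n$. This suggests a question that, to our knowledge, has not been addressed: *in the easy phase, what does the truncated posterior converge to, and is its limit the true posterior?*

In this paper we answer it for $s<1$ and depths $d\le\varepsilon\ln n$, with $\varepsilon$ a small constant. The limit depends on the depth only through the ratio $\ln n/(\lambda s)^d$, so the relevant scale is $\ln\ln n$. It is never the true posterior. A wrong candidate at an even distance from the right one can share an entire aligned subtree with it, and wins when that subtree happens to grow fast enough.

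The defect can be repaired. In an explicit region, which includes the whole easy phase for $\lambda\ge13$, we compute the true marginals and thus attain the Bayes-optimal overlap in nearly quadratic time. For fixed $s\in(\sqrt\alpha,1)$ and large $\lambda$, the original algorithm makes at least $(1-o(1))\lambda s$ times as many errors as the repaired one.

Several ingredients have antecedents. Proposition 1 sharpens the lower bound on the growth of the likelihood ratio in [7, Theorem 1]. Certifying a match through several dangling trees is an idea of [6, 7]. Exchanging isomorphic components is the basis of the converse in [2]. Refining a first estimate by a local Bayesian computation was done for community detection in [13], and local approximations of the posterior are studied for matchings of point sets in [14].

Section 2 recalls the ensemble and its local properties, and Section 3 defines the estimators and states the results. Section 4 solves the limiting problem on trees. Section 5 transfers the solution to graphs, Section 6 treats the full posterior, and Section 7 concludes. Routine estimates are collected in two appendices. Constants in $O(\cdot)$ may depend on $\lambda$ and $s$, and "w.h.p." means with probability tending to one.

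## 2. Correlated Erdős–Rényi random graphs

### 2.1. Definition

Set
$$\mu=\lambda s,\qquad \nu=\lambda(1-s),\qquad \Lambda=\mu+2\nu,\qquad \gamma=\mu/\nu^2 .$$
**We assume throughout that $s<1$ and $\mu>1$.**

In the colored graph $G$ on $[n]$, each pair is independently a bicolored, blue or red edge with probabilities $\mu/n$, $\nu/n$ and $\nu/n$. The graph $A$ consists of the blue and bicolored edges, and $C$ of the red and bicolored ones. One observes $A$ and the image $B$ of $C$ under a uniform permutation $\pi_\star$. We write $K$ for the 2-core of the bicolored graph.

When analyzing an algorithm we name the vertices of $B$ by their labels in $C$, so that the right match for $i$ is $i$.

### 2.2. Local properties

Let $\mathcal T$ be the Galton–Watson tree with root $o$ in which the numbers of bicolored, blue and red children are independent Poisson variables of means $\mu,\nu,\nu$. Its $A$-edges and $C$-edges are defined as above. For a vertex $x$, let $|x|$ be its generation and $\mathcal T_x$ its tree of descendants. Let $T_x$ and $T'_x$ be the components of $x$ formed by the $A$-edges and by the $C$-edges of $\mathcal T_x$. Cut at depth $d$ and unlabelled, $(T_o,T'_o)$ has a law $\mathbb P_1^{(d)}$, whose marginals are the Poisson($\lambda$) Galton–Watson law $\mathbb P_0^{(d)}$.

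Let $Z_k(x)$ count the vertices reached from $x$ by descending $k$ bicolored edges, and put
$$W_x=\lim_{k\to\infty}\mu^{-k}Z_k(x),\qquad W=W_o .$$
The variable $W$ has all moments, is almost surely positive when the bicolored tree survives, and has no atom in $(0,\infty)$ [15]. Let $c$ be the survival probability, $q=1-c=e^{-\mu c}$ and $a=\mu q<1$.

A vertex of $\mathcal T$ is a *core*, *mantle* or *free* vertex if at least two, exactly one or none of its edges start an infinite bicolored path. For the root these cases have probabilities $c(1-a)$, $ac$ and $q$.

Fix a sufficiently small $\varepsilon=\varepsilon(\lambda,s)>0$. On graphs we always take $1\le d\le\varepsilon\ln n$, and we put $R=\Lambda^{2d}\ln^2n$, so that $R\le n^{1/10}$ for large $n$. We use four standard facts (Appendix A).

* **(F1)** The ball of radius $3d$ around a given vertex $i$ of $G$ can be coupled with that of $o$ in $\mathcal T$ so that they coincide w.h.p.
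* **(F2)** With probability $1-O(n^{-2})$, all balls of radius $2d$ in $G$ have at most $R$ vertices. Also $\mathbb P_0^{(d)}(|T|>R)=O(n^{-2})$.
* **(F3)** Delete at most $2R$ fixed vertices from $A$ or $C$. The ball of radius $d$ around a remaining vertex is isomorphic to a given tree $T$, $|T|\le R$, with probability $(1+O(R^2/n))\,\mathbb P_0^{(d)}[T]$.
* **(F4)** The graph $G$ with $K$ marked converges locally in probability to $\mathcal T$ with its core marked. If $d\to\infty$ in (F1), then w.h.p. $i\in K$ exactly when $o$ is a core vertex.

## 3. The inference problem

### 3.1. Estimators

The overlap of a map $\hat\pi:[n]\to[n]$ is the fraction $\mathrm{ov}(\hat\pi,\pi_\star)$ of vertices that it matches correctly. Its mean is maximized by choosing the largest entry in each row of
$$P_{ii'}=\mathbb P(\pi_\star(i)=i'\mid A,B).$$

The likelihood ratio $L^{(d)}(T,T')=\mathbb P_1^{(d)}[T,T']/(\mathbb P_0^{(d)}[T]\,\mathbb P_0^{(d)}[T'])$ satisfies $L^{(0)}=1$ and the recursion [7, 8]
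$$L^{(d)}(T,T')=e^{\mu}(1-s)^{l+l'}\sum_\sigma\prod_{(j,j')\in\sigma}\gamma\,L^{(d-1)}(T_j,T'_{j'}).\tag{1}$$
Here $l,l'$ are the degrees of the roots, and $\sigma$ runs over the partial matchings between their children, including the empty one. Since $\sum_T\mathbb P_0^{(d)}[T]L^{(d)}(T,T')=1$ for every $T'$, we have $L^{(d)}(T,T')\le1/\mathbb P_0^{(d)}[T]$. For independent trees, $L^{(d)}$ is a positive martingale of mean one.

The score $L^{(d)}_{ii'}$ is this ratio evaluated on the trees of non-backtracking walks from $i$ in $A$ and from $i'$ in $B$. The factors $L^{(d-1)}$ on the right of (1) are then the messages $L^{(d-1)}_{jj'\to ii'}$. The truncated posterior and the estimator of [8] are
$$\widehat P_{ii'}=\frac{L^{(d)}_{ii'}}{\sum_{j'}L^{(d)}_{ij'}},\qquad \hat\pi(i)=\arg\max_{i'}L^{(d)}_{ii'},$$
with ties broken uniformly. We compare two random matrices through
$$\Delta(M,M')=\frac1n\sum_i\mathbb E\max_{i'}|M_{ii'}-M'_{ii'}| .$$

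### 3.2. The limit of the truncated posterior

Write $X_d(x)=\ln L^{(d)}(T_x,T'_x)$ and $X_d=X_d(o)$. Then $\mathrm{KL}_d=\mathbb EX_d$ is the Kullback–Leibler divergence of the tree problem.

**Proposition 1.** *There is $\kappa=\kappa(\lambda,s)\ge0$ such that $\mathrm{KL}_d=\kappa\mu^d+O(1)$ and, for every fixed $p\ge2$,*
$$\|X_d-\kappa\mu^dW\|_p=O(\mu^{d/2}).$$

Detectability on trees is equivalent to $\mathrm{KL}_d\to\infty$ [7, Theorem 1]. The easy phase is therefore the set $\{\kappa>0\}$.

Call $v\in\mathcal T$ *admissible* if $|v|=2h$ is even, the first half of the path from $o$ to $v$ consists of $A$-edges, and the second half consists of $C$-edges. Let $m$ be the midpoint of this path and $N(v)$ the set of bicolored children of $m$ that are not on it. Define
$$S(v)=\mu^{-h-1}\sum_{x\in N(v)}W_x ,\tag{2}$$
and $S(v)=0$ if $v$ is not admissible. In particular $S(o)=W$. Let $S^*=\sup_vS(v)$.

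We show in Section 4 that, almost surely, $S^*>0$ exactly when $T_o$ is infinite, and that $S^*$ is then attained on a finite set $\mathcal M$. In the easy phase the limit
$$P^\infty(v)=\lim_{d\to\infty}\frac{L^{(d)}_{ov}}{\sum_{w\in\mathcal M}L^{(d)}_{ow}},\qquad v\in\mathcal M,\tag{3}$$
with scores computed in $\mathcal T$, exists and is positive. We set $P^\infty=0$ outside $\mathcal M$.

**Theorem 1.** *Assume $\kappa>0$, $d\le\varepsilon\ln n$ and*
$$\frac{\ln n}{\kappa\mu^d}\longrightarrow\tau\in[0,\infty].$$
*Under the coupling (F1):*

*(a) $\max_v\big|\widehat P_{iv}-\mathbb I(S^*>\tau)P^\infty(v)\big|\to0$ in probability.*

*(b) W.h.p., $\hat\pi(i)$ is correct only if $W=S^*>\tau$.*

*(c) If $i\in K$, this condition is w.h.p. also sufficient. Moreover $\Phi(\tau):=\mathbb P(o\text{ core},\ W=S^*>\tau)$ is positive for every finite $\tau$.*

It follows that
$$\Phi(\tau)-o(1)\le\mathbb E\,\mathrm{ov}(\hat\pi,\pi_\star)\le\mathbb P(W=S^*>\tau)+o(1).\tag{4}$$
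In our range of depths, the mean overlap thus stays away from zero if and only if $d-\ln\ln n/\ln\mu$ is bounded below. Lemma 5 shows that no other score comparing the two trees works at a smaller depth.

We do not claim that the overlap in (4) converges, because $P^\infty$ can have ties when $o$ is in the mantle. If $\hat\pi(i)$ is instead sampled from $\widehat P_{i\cdot}$, the mean overlap tends to $\mathbb E[P^\infty(o);S^*>\tau]$. The algorithm's estimate of its own overlap, $\mathbb E\max_v\widehat P_{iv}$, tends to $\mathbb E[\max P^\infty;S^*>\tau]$.

For $\tau=0$, the row of almost every vertex in the giant component of $A$ concentrates on finitely many candidates. This includes vertices outside the bicolored giant component. Confident errors occur even on the 2-core.

**Theorem 2.** *Under the assumptions of Theorem 1 there is $\delta=\delta(\lambda,s,\tau)>0$ with the following properties.*

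*(a) If $\tau<\infty$, then for every fixed $\theta<1$ the expected number of $i\in K$ with $\widehat P_{ii'}>\theta$ for a wrong $i'$ is at least $(\delta-o(1))n$.*

*(b) $\Delta(\widehat P,P)\ge\delta-o(1)$, and a polynomial-time estimator exceeds the mean overlap of $\hat\pi$ by at least $\delta-o(1)$.*

### 3.3. An algorithm for the full posterior

The following procedure uses the same messages.

1. Take $d=\lceil2\ln\ln n/\ln\mu\rceil$. *Accept* $(i,i')$ if two messages $L^{(d-1)}_{j_1j_1'\to ii'}$ and $L^{(d-1)}_{j_2j_2'\to ii'}$, with $j_1\ne j_2$ and $j_1'\ne j_2'$, exceed $n^2$. Keep the accepted pairs that are alone in their row and column, and set $\widetilde P_{ii'}=1$ for them.

2. Glue $A$ and $B$ along these pairs, and delete the edges between glued vertices. Call the result $\Gamma$. Let $U$ and $U'$ be the unglued vertices of $A$ and of $B$.

3. Let $F$ be a component of $\Gamma$ that is a tree with at most $\ln\ln n$ vertices. Extend each partial injection $\phi$ from $F\cap U$ to $F\cap U'$ by the identity on glued vertices, and call an edge *common* if $\phi$ maps it to an edge. Say that $\phi$ is *anchored* if each vertex of its domain is joined to a glued vertex by a path of common edges. For $x\in F\cap U$ and $x'\in F\cap U'$ set
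$$\widetilde P_{xx'}=p_F(x,x'):=\frac{\sum_{\phi:\,\phi(x)=x'}w(\phi)}{\sum_\phi w(\phi)},\qquad w(\phi)=(\gamma e^\mu)^{|\phi|}(1-s)^{-e(\phi)} .\tag{5}$$
The sums run over anchored $\phi$. Here $|\phi|$ counts the matched vertices of $U$, and $e(\phi)$ counts the edges of $F$ whose two ends are neither glued nor matched.

All other entries of $\widetilde P$ are zero. The sum (1) takes $O(ll'2^{l'})$ operations by dynamic programming over subsets, and w.h.p. all degrees are $o(\ln n)$. The total cost is therefore $n^{2+o(1)}$ arithmetic operations w.h.p.

Put
$$\chi=\frac1{1-a},\qquad b=q\chi+2c(\chi^2-1-a),\qquad r=2ac+\frac b2+\sqrt{\frac{b^2}4+2bc}\,.$$

**Theorem 3.** *If $\kappa>0$ and $\nu r<1$, then $\Delta(\widetilde P,P)\to0$. The row maximizers of $\widetilde P$ then attain the Bayes-optimal mean overlap up to $o(1)$. The condition $\nu r<1$ holds at every point of the easy phase with $\lambda\ge13$, and for every $\lambda>1$ when $s$ is close enough to $1$.*

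**Corollary 4.** *Fix $s\in(\sqrt\alpha,1)$, and let $n\to\infty$ and then $\lambda\to\infty$. The row maximizers of $\widetilde P$ err on a mean fraction $(1+o(1))e^{-\lambda s}$ of the vertices. At any depth $d\le\varepsilon\ln n$, the estimator $\hat\pi$ errs on a mean fraction at least $(1-o(1))\lambda s\,e^{-\lambda s}$.*

## 4. The tree problem

The sum in (1) has at most $2^{ll'}$ terms. Hence
$$\ln L^{(d)}(T,T')=\max_\sigma\sum_{(j,j')\in\sigma}\ln L^{(d-1)}(T_j,T'_{j'})+O\big((1+l+l')^2\big).\tag{6}$$

### 4.1. Aligned roots

*Proof of Proposition 1.* Let $\xi_t(x)=X_t(x)-\sum_yX_{t-1}(y)$, where $y$ runs over the bicolored children of $x$. Let $D$ be the total number of children of $x$.

Taking the true matching in (6) gives $\xi_t(x)\ge-O((1+D)^2)$. In the other direction,
$$\xi_t(x)\le O((1+D)^2)+\sum_yX^-_{t-1}(y)+\sum_{z\ne z'}\ln^+L^{(t-1)}(T_z,T'_{z'}),$$
where $z,z'$ are children of $x$. Given the children and their colors, each term of these sums exceeds $u>0$ with probability at most $e^{-u}$. Indeed $1/L$ has mean one for correlated trees, and $L$ has mean one for independent trees. Thus $\sup_t\|\xi_t\|_p<\infty$ for every $p$.

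Let $m_t=\mathbb E\xi_t$ and $Z_k=Z_k(o)$. Telescoping gives
$$X_d=\sum_{k<d}\sum_x\xi_{d-k}(x),$$
where $x$ runs over generation $k$ of the bicolored tree. Given the first $k$ generations, the inner sum has $Z_k$ i.i.d. terms. By the Marcinkiewicz–Zygmund inequality it differs from $m_{d-k}Z_k$ by $O(\mu^{k/2})$ in $L^p$. The same bound holds for $\mu^kW-Z_k=\sum_x(W_x-1)$. Summing over $k$,
$$\|X_d-W\,\mathrm{KL}_d\|_p=O(\mu^{d/2}),\qquad \mathrm{KL}_d=\sum_{t=1}^dm_t\mu^{d-t}.$$
The $m_t$ are bounded, so the claim holds with $\kappa=\sum_{t\ge1}m_t\mu^{-t}$. ∎

### 4.2. Quasi-aligned roots

Fix $p\ge2$ with $\mu^{p/2}>\Lambda$. Then $\mathbb E\sum_{m\in\mathcal T}(\mu^{-|m|}W_m)^p<\infty$. A vertex $v$ with midpoint $m$ has $S(v)\le\mu^{-|m|}W_m$, and each $m$ is the midpoint of finitely many vertices. Almost surely, therefore, only finitely many $S(v)$ exceed any given positive level. When $S^*>0$, the set $\mathcal M$ is finite and nonempty, and all other values of $S$ are bounded away from $S^*$.

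Clearly $S^*>0$ forces $T_o$ to be infinite. Conversely, an infinite $T_o$ has unbounded generations, so it almost surely contains a vertex $m$ with two bicolored children $x,y$ such that $W_xW_y>0$. Descending $|m|$ bicolored steps from $m$ through $x$ gives a vertex with $S>0$.

Now fix $v$ with $|v|\le2d$, and let $\Pi=(v_0=o,\dots,v_{|v|}=v)$ be the path to it. The score $L^{(d)}_{ov}$ compares the $A$-tree $T$ rooted at $o$ with the $C$-tree $T'$ rooted at $v$.

A *pair of level* $t\le d$ is $(x,x')\in T\times T'$ with both entries at depth $t$. Its children are the pairs formed by a child of $x$ in $T$ and a child of $x'$ in $T'$. Let $\ell(x,x')$ be the log-likelihood ratio, at depth $d-t$, of the two subtrees below the pair. A pair is *linked* if it, or one of its descendants, has the form $(w,w)$.

If $(w,w)$ is a pair, then $w$ is equidistant from $o$ and $v$, and it is reached from them by $A$-edges and $C$-edges respectively. So $v$ is admissible, and $w$ is joined to the midpoint $m$ by a bicolored path with no edge on $\Pi$. The linked pairs are these $(w,w)$ and the pairs $(v_t,v_{2h-t})$ with $t\le h$.

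**Lemma 2.** *Almost surely, for all large $d$ and all $|v|\le2d$, every unlinked pair has $\ell\le O(d^6)$. Moreover, almost surely,*
$$\max_{|v|\le2d}\big|\mu^{-d}\ln L^{(d)}_{ov}-\kappa S(v)\big|\longrightarrow0 .$$

*Proof.* Call two vertices *unrelated* if neither belongs to the other's tree of descendants in $\mathcal T$. The first $3d$ generations contain $e^{O(d)}$ pairs of vertices on average, and the subtrees of unrelated vertices are independent. By Poisson tails, Markov's inequality and Borel–Cantelli, the following hold in these generations for all large $d$:

* all degrees are at most $d$;
* $\ln L^{(t)}(T_x,T'_{x'})\le d^2$ for all unrelated $x,x'$ and all $t\le d$.

Start from an unlinked pair, apply (6), select a maximizing $\sigma$, and repeat at each selected child. Stop at level $d$, where $\ell=0$. Stop also at pairs of unrelated vertices outside $\Pi$, where $\ell\le d^2$. No pair $(w,w)$ is ever met. The pairs selected at one level have distinct first entries and distinct second entries.

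The pairs that get expanded are of two kinds. Those with an entry on $\Pi$ number at most two per level. The others are *nested*: both entries are outside $\Pi$, and one is a strict ancestor of the other in $\mathcal T$.

The children of a nested pair are nested or unrelated, and at most one selected child is nested. Indeed, if $x$ is a strict ancestor of $x'$, a child $(y,y')$ is nested only if $y$ is the neighbor of $x$ in the direction of $x'$. The opposite case is symmetric.

The number of nested pairs therefore grows by at most $2d$ per level, and $O(d^3)$ pairs are expanded in total. Each contributes an error $O(d^2)$ in (6) and has at most $d$ stopped children. This proves $\ell\le O(d^6)$.

If $v$ is not admissible, the root pair is unlinked, and with the lower bound in (6) we get $|\ln L^{(d)}_{ov}|=O(d^6)$. Otherwise apply (6) along the pairs $(v_t,v_{2h-t})$. For $t<h$ exactly one child is linked. At $(m,m)$ the linked children are the $(x,x)$ with $x\in N(v)$. For $h<d$ this gives
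$$\ln L^{(d)}_{ov}=\sum_{x\in N(v)}X^+_{d-h-1}(x)+O(d^8).\tag{7}$$
For $h=d$ the sum is absent, and $S(v)\to0$ uniformly over such $v$.

Finally, Proposition 1 gives
$$\mathbb E\sum_{|x|\le d}\big|X_{d-|x|}(x)-\kappa\mu^{d-|x|}W_x\big|^p=O\Big(\sum_{k\le d}\Lambda^k\mu^{p(d-k)/2}\Big)=O(\mu^{pd/2}).$$
By Borel–Cantelli, all these differences are eventually at most $d\mu^{d/2}$. Substituting in (7) finishes the proof. ∎

The simulations in [8] found that vertices at distance two from the right match score higher on average than its neighbors, though lower than the match itself. The parity in (2) accounts for the first observation. The second concerns averages, and it does not prevent $S(v)>W$ with positive probability.

### 4.3. Candidates with the same growth rate

**Lemma 3.** *Let $\kappa>0$. Almost surely:*

*(i) if $W_x=0$, then $X_d(x)$ has a finite limit;*

*(ii) if $o$ is a core vertex, then $S(v)\ne W$ for all $v\neq o$;*

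*(iii) if $S(v)=S(w)>0$, then $L^{(d)}_{ov}/L^{(d)}_{ow}$ has a limit in $(0,\infty)$.*

*Proof.* By martingale convergence, $L^{(t)}(T_x,T'_{x'})$ has a finite limit for all unrelated $x,x'$. Since $\mathcal T$ is unimodular, this remains true after rerooting at any vertex [16, Lemma 2.3]. It therefore covers any two distinct branches at a common vertex. Statement (i) follows from (1) by induction on the height of the finite bicolored tree. The empty matching keeps the limit of $L$ positive.

Take $k>\max(|v|,|w|)$. Let $D(v)$ be the set of vertices $x$ of generation $k$, with $W_x>0$, that are reached from $N(v)$ by descending bicolored edges. Then
$$S(v)=\mu^{-k}\sum_{x\in D(v)}W_x .$$
Given the first $k$ generations, the $W_x$ are independent and have no positive atom. Hence $S(v)=S(w)$ almost surely implies $D(v)=D(w)$. If $o$ is a core vertex, $D(o)$ meets the subtrees of two children of $o$, whereas for $v\ne o$ the set $D(v)$ lies below a single child. This proves (ii).

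For (iii) it suffices to show that $L^{(d)}_{ov}/\prod_{x\in D(v)}e^{X_{d-k}(x)}$ has a positive finite limit. We go up through the linked pairs.

At a pair $(y,y)$, the right side of (1) is affine in each entry. The diagonal entries $(x,x)$ with $W_x>0$ diverge, and all other entries converge. After division by the product of the diverging entries, (1) tends to the coefficient of that product, which is positive.

At a pair $(v_t,v_{2h-t})$ with $t<h$, write (1) as $\beta_1L+\beta_0$, where $L$ is the entry of the linked child. The coefficient $\beta_1$ involves only unrelated vertices outside $\Pi$ and has a positive constant term, so it has a positive limit. By the proof of Lemma 2, $\beta_0\le e^{O(d^7)}$, while $\ln L$ is of order $\mu^d$. Thus $\beta_0$ is negligible. ∎

This justifies (3). For $\kappa>0$ and $\tau$ as in Theorem 1, Proposition 1 and Lemma 3(i) also give
$$X_d/\ln n\longrightarrow W/\tau\quad\text{in probability},\tag{8}$$
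with the convention $0/0=0$. The limit is almost surely different from $1$.

## 5. The scores on the graph

### 5.1. Distant candidates

Fix $i$, and call $v$ *far* if its distance from $i$ in $G$ exceeds $2d$.

**Lemma 4.** *Under the assumptions of Theorem 1, $\sum_{v\text{ far}}L^{(d)}_{iv}=O_{\mathbb P}(n)$ and $\max_{v\text{ far}}L^{(d)}_{iv}=o_{\mathbb P}(n)$.*

*Proof.* Let $\mathcal E$ be the event that the size bound of (F2) holds and the $d$-ball of $i$ is a tree. Condition on the $d$-ball of $v$ in $G$. Let $V$ be its vertex set and $T'$ its tree of non-backtracking $C$-walks. The graph $A-V$ is independent of this information. If $v$ is far, the $d$-ball of $i$ in $A$ is its ball in $A-V$. By (F3), for any $g\ge0$,
$$\mathbb E\big[g(L^{(d)}_{iv});\ v\text{ far},\ \mathcal E\ \big|\text{ ball of }v\big]\le2\sum_T\mathbb P_0^{(d)}[T]\,g\big(L^{(d)}(T,T')\big).$$
For $g(x)=x$ the right side equals $2$, whatever $T'$ is. This proves the first claim. It also shows that the far vertices whose ball contains a cycle, $o(n)$ of them on average, contribute $o_{\mathbb P}(n)$ in total.

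For the other far vertices we apply (F3) once more. On $\mathcal E$, the expected number with a score above $\eta n$ is at most
$$4n\,\big(\mathbb P_0^{(d)}\big)^{\otimes2}(L^{(d)}>\eta n)=4\,\mathbb E\big[ne^{-X_d};\ e^{X_d}>\eta n\big].$$
The integrand is bounded by $1/\eta$, and it tends to zero in probability by (8). ∎

The next lemma applies to any real score $g(T,T')$ of two trees of depth $d$, possibly depending on $n$. Let $\hat\pi_g$ be its row maximizer, with uniform tie-breaking.

**Lemma 5.** $\mathbb P\big(\hat\pi_g(i)=i,\ L^{(d)}_{ii}\le n/R^3\big)\to0$.

*Proof.* Break ties with i.i.d. uniform marks $u_v$. Let $T,T'$ be the two trees of $i$. Given $(T,T',u_i)$, let $\rho$ be the probability that a fresh tree from $\mathbb P_0^{(d)}$, with a fresh mark, beats $(T',u_i)$ as a candidate for $T$. If $T$ and $T'$ were independent, $\rho$ would be uniform on $[0,1]$. A change of measure therefore gives
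$$\mathbb P_1^{(d)}\big(\rho\le R^2/n,\ L^{(d)}\le n/R^3\big)\le1/R .$$

By (F1) and (F2), we may now condition on $u_i$ and on the $d$-ball of $i$ in $G$, with vertex set $V$, and assume that $|V|\le R$ and $\rho>R^2/n$. Let $Y$ count the vertices whose $d$-ball in $C-V$ is a tree of size at most $R$ that, with its mark, beats $(T',u_i)$.

By (F2) and (F3), $\mathbb EY\sim n\rho$. The ordered pairs of such vertices with disjoint balls number at most $(1+o(1))(n\rho)^2$ on average. Outside an event of probability $O(n^{-2})$, at most $RY$ pairs have intersecting balls. Since $n\rho\gg R$, the second moment method gives $Y>0$ w.h.p.

Choose such a vertex using only $C-V$ and the marks. An edge of $C$ joins its ball to $V$ with conditional probability at most $\lambda R^2/n$. Otherwise its ball is the same in $C$, and it beats $i$. ∎

For $\tau=\infty$ we have $L^{(d)}_{ii}\le n^{o(1)}$ w.h.p., so every such score has a vanishing mean overlap.

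### 5.2. Proof of Theorem 1

(a) The graph $B$ has w.h.p. a linear number of isolated vertices, each with score $e^\mu(1-s)^{\deg_Ai}$. Hence $n/\sum_vL^{(d)}_{iv}$ is tight.

Passing to subsequences, we may assume that $d$ is constant or diverges. In the first case $\tau=\infty$, and all scores are at most $1/\mathbb P_0^{(d)}[T_o]=O_{\mathbb P}(1)$, so $\max_v\widehat P_{iv}\to0$. Suppose now that $d\to\infty$. The same bound applies on $\{S^*=0\}$, where $T_o$ is finite. Since $S^*$ has no positive atom, two cases remain.

On $\{S^*<\tau\}$, Lemma 2 bounds the scores of the vertices that are not far by $n^{S^*/\tau+o(1)}=o(n)$. With Lemma 4 this gives $\max_v\widehat P_{iv}\to0$.

On $\{S^*>\tau\}$, the vertices of $\mathcal M$ have scores $\exp(\kappa\mu^d(S^*+o(1)))$. The far vertices contribute $O_{\mathbb P}(n)$, and $n=\exp(\kappa\mu^d(\tau+o(1)))$. The other $e^{O(d)}$ vertices have values of $S$ bounded away from $S^*$. The row therefore concentrates on $\mathcal M$, and (3) applies.

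(b) On $\{W<\tau\}\cup\{W=0\}$, (8) gives $L^{(d)}_{ii}\le n/R^3$ w.h.p. Here we use $R=n^{o(1)}$ if $\tau>0$, and $R\le n^{1/10}$ if $\tau=0$. Lemma 5 then excludes a correct match. On $\{\tau<W<S^*\}$ we have $o\notin\mathcal M$, and (a) excludes it. The event $\{W=\tau>0\}$ has probability zero.

(c) If $o$ is a core vertex and $W=S^*$, then $\mathcal M=\{o\}$ by Lemma 3(ii). Sufficiency follows from (a) and (F4).

For positivity, choose $0<\eta<D$ such that a vertex $x$ is *good* with positive probability, meaning that
$$W_x\ge\eta\qquad\text{and}\qquad\sup_{y\in\mathcal T_x}\mu^{|x|-|y|}W_y\le D .$$
Suppose that $o$ has exactly $k\ge2$ children, all bicolored and good. Then $o$ is a core vertex, $W\ge k\eta/\mu$, and $S(v)\le D/\mu$ for $v\ne o$. For large $k$ this gives $W=S^*>\tau$. ∎

### 5.3. Recovery of the core and proof of Theorem 2

**Lemma 6.** *Let $\kappa>0$ and fix $i$. In step 1 of Section 3.3, w.h.p., the accepted pairs in row $i$ or column $i$ consist of $(i,i)$ alone if $i\in K$, and there are none if $i\notin K$.*

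*Proof.* By the symmetry between the two graphs it suffices to treat the row. By (1), an accepted pair has a score of at least $\gamma^2(1-s)^{l+l'}n^4$, which is w.h.p. at least $n^3$. Lemma 4 thus excludes far vertices.

If $v\ne o$ is not far, at most one pair of level one is linked. By Lemma 2 the others have $\ell\le O(d^6)=o(\ln n)$, so $(o,v)$ is not accepted.

For $v=o$, the linked pairs of level one are the $(x,x)$ with $x$ a bicolored child. Since $\mu^d\ge\ln^2n$, Proposition 1 and Lemma 3(i) show that w.h.p. such a message exceeds $n^2$ exactly when $W_x>0$. Two of them do so exactly when $o$ is a core vertex, and (F4) concludes. ∎

*Proof of Theorem 2.* Let $\tau<\infty$. Consider the event that $o$ has exactly three children, two of them bicolored and good, and a third one $m$ that is blue. Require that the children of $m$ be $k$ good bicolored vertices and one red vertex $v$. This event has a probability $\delta>0$, and on it $o$ is a core vertex.

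We have $S(v)\ge k\eta/\mu^2$. Every other vertex with midpoint $m$ loses one positive term of the sum (2). All remaining vertices, including $o$, have $S\le2D/\mu$. For large $k$ we get $\mathcal M=\{v\}$ and $S^*>\tau$. Thus $\widehat P_{iv}\to1$ on this event, which proves (a).

If $\tau=\infty$, use instead the event that $o$ is a core vertex, with $\delta=c(1-a)$. In both cases, on the chosen event, w.h.p. $i\in K$, $\hat\pi(i)$ is wrong and $\widehat P_{ii}=o(1)$.

By Lemma 6, the probability that step 1 outputs a wrong pair in row $i$ vanishes. This probability is the mean of $1-P_{ii'}$ on the event that a pair $(i,i')$ is output. Hence $P_{ii}\to1$ in probability on $\{i\in K\}$, and $\Delta(\widehat P,P)\ge\delta-o(1)$.

Finally, use step 1 where it gives an answer and $\hat\pi$ elsewhere. This raises the mean overlap by at least $\delta-o(1)$. ∎

## 6. The full posterior

We now prove Theorem 3. Let $\Gamma_\star$ be the graph of step 2 built from the true core $K$ and the true matching on it. We keep the names $U,U'$ for its unglued vertices. By (F4), its local limit is the same construction applied to $\mathcal T$. Isomorphisms are required to preserve the three classes $K,U,U'$.

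### 6.1. Finiteness of the components

Work in $\mathcal T$. Deleting the monochromatic edges splits $\Gamma_\star$ into *blocks*. A block is either one copy of a finite bicolored component, or a core vertex with both copies of the mantle attached to it. Each monochromatic edge is a bridge of $\mathcal T$ and appears at most once in $\Gamma_\star$. A component of $\Gamma_\star$ is therefore a tree containing at most one block from each bicolored component. In particular it never contains both copies of a free vertex.

Explore a component away from $o$. Each monochromatic edge leads to the root of a fresh copy of $\mathcal T$. This root is free with probability $q$, and its block is then a Poisson($a$) Galton–Watson tree, of mean size $\chi$.

With probability $c(1-a)a^j$ the root is instead at bicolored distance $j\ge0$ from the core. Each of the $j+1$ vertices of that path carries an independent Poisson($a$) tree, so the block has $(j+1)\chi-1$ mantle vertices on average, each present in two copies. The case $j=0$ contributes $2ac$ unglued vertices to the mean. The free case and the cases $j\ge1$ together contribute
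$$q\chi+2c(1-a)\sum_{j\ge1}a^j\big((j+1)\chi-1\big)=b .$$

An unglued vertex emits on average $\nu$ new monochromatic edges. A core vertex emits $2\nu$, and those that land on a core vertex are deleted. Classify these edges by whether they leave an unglued vertex or a core vertex. They form a two-type branching process with mean matrix
$$\nu\begin{pmatrix}b+2ac&2c\\ b&2ac\end{pmatrix},$$
whose spectral radius is $\nu r$. When $\nu r<1$, the components are almost surely finite.

### 6.2. The law of a component

Fix a finite tree $F$ with vertices in the three classes, with no $K$–$K$ edge and no $U$–$U'$ edge. Fix also $x\in F\cap U$ and an anchored $\phi$. Count the isomorphisms from $F$ onto a component of $\Gamma_\star$ that send $x$ to the $A$-copy of $o$ and send $\phi$ to the true matching of the mantle. We claim that their expected number is
$$\zeta_F\,w(\phi),\tag{9}$$
where $\zeta_F>0$ does not depend on $\phi$.

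Identify each matched $y$ with $\phi(y)$, in order of distance from the glued vertices along common edges. Each identification merges two neighbors of one vertex. The quotient is therefore a tree, in which exactly $|\phi|$ pairs of edges have been merged. The isomorphisms being counted correspond to the rooted embeddings of this quotient in $\mathcal T$ with the following constraints.

| Part of the quotient | Constraint | Factor |
|---|---|---|
| merged edge | bicolored | $\mu$ |
| edge between two unmatched unglued vertices | bicolored, or of its own graph's color | $\lambda$ |
| any other edge | of its own graph's color | $\nu$ |
| matched vertex | no further edge | $e^{-\Lambda}$ |
| unmatched unglued vertex | no further edge in its own graph | $e^{-\lambda}$ |
| glued vertex | at least two further infinite bicolored branches, and all further neighbors in the core | a positive constant |

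By the Mecke formula for Poisson offspring, the expected number of embeddings is the product of these factors. Up to a constant depending only on $F$, this product is
$$(\mu/\nu^2)^{|\phi|}\,(\lambda/\nu)^{e(\phi)}\,e^{(2\lambda-\Lambda)|\phi|}=w(\phi),$$
which proves (9).

### 6.3. Symmetry of the posterior

Return to finite $n$. Let $\mathcal F$ be generated by $A$, $B$, $K$ and $\pi_\star|_K$, and put $Q_{ii'}=\mathbb P(\pi_\star(i)=i'\mid\mathcal F)$.

Given $A$ and $B$, the posterior weight of a permutation depends only on its number of common edges. Conditioning on $\mathcal F$ fixes the permutation on $K$. It also requires that $U$ can be exhausted by repeatedly deleting a vertex with at most one common edge. Both the weight and this requirement are preserved when $\pi|_U$ is conjugated by an automorphism $g$ of $\Gamma_\star$. Hence
$$Q_{g(i)g(i')}=Q_{ii'}\qquad(i\in U,\ i'\in U').\tag{10}$$

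Fix $F$, $x\in F\cap U$ and $x'\in F\cap U'$. Let $N$ count the isomorphisms $\psi$ from $F$ onto components of $\Gamma_\star$, and let $N'$ count those with $\pi_\star(\psi x)=\psi x'$. Any two such isomorphisms differ by an automorphism of $\Gamma_\star$. By (10), each of them satisfies
$$Q_{\psi x,\psi x'}=\mathbb E[N'\mid\mathcal F]/N .$$
By (F4) and (9), the bounded variables $N/n$ and $N'/n$ converge in $L^1$ to $\zeta_F\sum_\phi w(\phi)$ and $\zeta_F\sum_{\phi(x)=x'}w(\phi)$. Thus $Q_{\psi x,\psi x'}\to p_F(x,x')$ in probability.

Call a vertex of $U\cup U'$ *small* if its component is a tree with at most $k$ vertices. By Section 6.1, the expected number of other unglued vertices is at most $(\eta_k+o(1))n$, where $\eta_k\to0$ as $k\to\infty$. There are three kinds of entries in $U\times U'$.

* For small $i,i'$ in the same component, the convergence above is uniform, because there are finitely many types.
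* For small $i,i'$ in different components, $i'$ has linearly many images under the automorphisms that fix $i$. Then (10) gives $Q_{ii'}=O(1/n)$ uniformly, w.h.p.
* The rows and columns of the other vertices carry an expected total mass of at most $(\eta_k+o(1))n$, because $Q$ is doubly stochastic.

By Lemma 6, step 1 errs in the rows or columns of only $o(n)$ vertices on average. Balls of fixed radius have uniformly integrable sizes, so only $o(n)$ vertices on average are within distance $k+1$ of these in $G$. For every other small $i$, the components of $i$ in $\Gamma$ and $\Gamma_\star$ coincide. For every other $i\in K$, the rows of $\widetilde P$ and $Q$ coincide. Letting $n$ and then $k$ tend to infinity gives $\Delta(\widetilde P,Q)\to0$.

Since $\widetilde P$ is a function of $(A,B)$ and $P=\mathbb E[Q\mid A,B]$, Jensen's inequality yields
$$\Delta(\widetilde P,P)\le\Delta(\widetilde P,Q)\to0 .$$
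Maximizing the rows of $\widetilde P$ in place of those of $P$ loses at most $2\Delta(\widetilde P,P)$ in mean overlap. The range of the condition $\nu r<1$ is checked in Appendix B, which completes the proof of Theorem 3. ∎

## 7. Conclusions

In the easy phase with $s<1$, the truncated posterior reaches its limit at depths of order $\ln\ln n$ and keeps it up to depth $\varepsilon\ln n$. Its overconfidence is already present on a tree, so it is not merely an effect of cycles or of small sizes. The score adds up the evidence from all branches, and a wrong candidate can win through a single strong one. Requiring two strong branches removes these errors. When $\nu r<1$, what remains of the posterior splits into finite computations.

Two questions remain. We have not treated depths beyond $\varepsilon\ln n$, and we do not locate the exact maximizer $d_*$ of the overlap considered in [8]. When $\nu r>1$, the weights (5) define a Gibbs model on possibly infinite components. We do not know whether its marginals remain local throughout the easy phase.

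## Appendix A. Local estimates

Facts (F1) and (F2) follow from the usual comparison of breadth-first exploration with a branching process. In particular, a ball of radius $k$ has more than $x\Lambda^k$ vertices with a probability exponentially small in $x$, uniformly in $k$. See [17] and [6].

For (F3), let $T$ have $k$ vertices, of which $k'$ lie at depth less than $d$. Then
$$\mathbb P_0^{(d)}[T]=\lambda^{k-1}e^{-\lambda k'}/|\mathrm{Aut}\,T| .$$
In the graph, $T$ has $(n-O(R))^{k-1}/|\mathrm{Aut}\,T|$ labellings. Each requires $k-1$ edges to be present and $nk'+O(R^2)$ edges to be absent. Multiplying gives (F3).

For (F4), a vertex of $K$ whose $k$-ball is a tree has two bicolored branches reaching depth $k$. The limiting probability of this local event decreases to $c(1-a)$ as $k\to\infty$, and $|K|/n\to c(1-a)$ in probability [18]. Membership in $K$ is therefore approximated arbitrarily well by local events, and (F4) follows from the local convergence of $G$.

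## Appendix B. Large degrees

**The condition $\nu r<1$.** For fixed $\lambda>1$ and $s\to1$, $r$ stays bounded and $\nu\to0$.

Now let $\lambda\ge13$ and $\kappa>0$. By [9, Theorem 2], $\mathrm{KL}_d$ is bounded when $s\le\sqrt\alpha$, so $s>0.58$. Hence $\mu>7.5$ and $\nu\le0.725\mu$. From $a=\mu e^{-\mu}e^a$ and $a<1$ we first get $a\le0.0113$, and then $a\le1.012\,\mu e^{-\mu}\le0.0042$. This gives $b\le2.2a$ and
$$\nu r\le\nu\big(2a+b+\sqrt{2b}\big)\le0.725\,\mu\big(4.2a+\sqrt{4.4a}\big).$$
With $a$ replaced by $1.012\,\mu e^{-\mu}$, the right side decreases for $\mu\ge7.5$, and it is less than $0.84$ at $\mu=7.5$.

**Proof of Corollary 4.** For fixed $s>\sqrt\alpha$, correlation is detectable on trees when $\lambda$ is large [9, Theorem 3]. Theorems 1 and 3 therefore apply. In this proof the constants do not depend on $\lambda$.

No estimator has an asymptotic error fraction below $q\sim e^{-\mu}$ [2]. For the upper bound, a mantle vertex is matched correctly by $\widetilde P$ if its two copies are the only unglued vertices of its component, since its row then has a single positive entry. By Section 6.1, the root is a mantle vertex sharing its block with another one with probability $O(a^2)$.

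If the root is the only mantle vertex of its block, then any failure requires a non-core vertex within two monochromatic steps of that block. Each vertex reached in this way is outside the core with probability $O(a)$, so this case has total probability $O(\lambda^2a^2)$. The error is thus at most $q+O(\lambda^2a^2)=(1+o(1))e^{-\mu}$.

By (4), applied along subsequences, the asymptotic error of $\hat\pi$ is at least $1-\mathbb P(W=S^*>0)$. With probability $\mu e^{-\mu}$ the root has exactly one bicolored child $x$, and then $W=W_x/\mu$. Independently, the number of blue children $m$ that have a red child is Poisson with mean $\nu(1-e^{-\nu})\to\infty$. Each such $m$ gives a vertex with $S=W_m/\mu$, and these $W_m$ and $W_x$ are i.i.d. The conditional probability that $W_x$ is their positive maximum tends to zero. The error is therefore at least $(1-o(1))\mu e^{-\mu}$. ∎
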